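# Robust Investment Programs for Competing Camps in a Social Network: The Optimal Size Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two camps invest in the nodes of a social network, and the camp that plays first knows only a polytope containing the weights that nodes give to the camps and to their own biases. For unbounded investment per node, Dhamal, Ben-Ameur, Chahed, and Altman described its worst-case payoff by a linear program. We determine how small such a program can be. Consider $n$ nodes, nonnegative edge weights, and a polytope with $O(n)$ inequalities. Let the second camp have a fixed integer budget $k$ and invest at most one unit per node, and allow the program to overestimate this camp's influence by a fixed factor $\rho\ge1$. The smallest linear program describing the payoff of every strategy to this accuracy has worst-case size $n^{\lceil k/\rho\rceil+1}$, up to polylogarithmic factors. The lower bound is unconditional and also holds for second-order cone programs. It implies that the quadratic size of the original program is optimal up to polylogarithmic factors. For general semidefinite programs the exponent still grows linearly with $k/\rho$. Under concave power-law influence, no semidefinite description of polynomial size in the influence variables achieves any constant factor. Finally, with uncertainty and a common bound on the camps' combined investment per node, deciding the game is $\Sigma_2^p$-complete even when the second camp has unit budget.

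## I. Introduction

A campaign rarely knows how receptive each individual will be when it commits its resources. A competitor who acts later may know much more. The first campaign therefore wants an investment with a guarantee that holds for every plausible state of the population and every reply.

Dhamal, Ben-Ameur, Chahed, and Altman [1] study this problem under Friedkin–Johnsen dynamics [2]. A good camp maximizes the sum of the final opinions, and a bad camp minimizes it. When the uncertain weights lie in a polytope, they guess the single node on which the bad camp invests and dualize the problem once for each guess. For $n$ nodes and a polytope with $m$ inequalities, this gives a linear program (LP) of size $O(n(m+n))$.

### A. Motivation

This solution raises three questions.

First, the LP contains a copy of the dualized polytope for every node. Its size is quadratic even when $m=O(n)$, which is considerable for a network like the one with 15,233 nodes used in [1]. Can the copies be shared?

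Second, the linear, concave, and adversarial settings of [1] are each solved with and without a bound on investment per node, but the uncertainty setting is solved only without it. The bound matters, because it is what allows opinions to be read as voting probabilities. With the bound, a bad camp with budget $k$ selects $k$ nodes. Guessing all of them takes about $n^k$ copies, while ignoring the bound may overestimate the camp's influence by a factor $k$. What is the best compromise?

Third, [1] proposes combining its settings, in particular the first mover's ability to block nodes with its lack of information. Do such combinations remain tractable?

### B. Related Work

Theologis et al. [3] give efficient algorithms for robust opinion maximization by one planner facing uncertain inner opinions. Safe approximations of robust constraints are treated in [4]. Gorissen and den Hertog [5] discuss exact reformulations by enumeration, and smaller conservative ones, for constraints containing maxima of linear functions. Our upper bound is such an enumeration followed by a rescaling, and we claim no novelty for it.

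The closest lower bound for disjunctive formulations that we know is due to Conforti, Di Summa, and Faenza [6]. They show that a polynomial-size formulation of the convex hull of two polytopes may need linearly many additional variables. Maximizing a norm over a polytope, which underlies our inner problem, is hard to approximate under complexity assumptions [7], [8]. These results do not determine the size exponent for a given budget and accuracy.

We use the connection between formulations and matrix factorizations [9]–[11]. Our factorization bound adapts the entropy and pseudo-density method of Chan, Lee, Raghavendra, and Steurer [12] and of Lee, Raghavendra, and Steurer [13]. Lower bounds for products of small semidefinite cones were studied by Fawzi and Parrilo [14]. The use of codes and fingerprints to create a gap comes from distributed PCPs and threshold graphs [15]–[17]. Our main new ingredient is an uncertainty polytope that implements such a gap with only polylogarithmic overhead, so that nothing is lost in either the exponent or the factor.

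General robust bilevel and two-stage problems can be $\Sigma_2^p$-hard [18], [19]. Our last result concerns the specific zero-sum game of [1].

### C. Contributions of the Paper

Throughout, edge weights are nonnegative, and $k$ and $\rho$ are constants. The size bounds are for worst-case polytopes with $O(n)$ inequalities and for formulations as defined in Section II-B.

- Under bounded investment, the optimal size exponent for linear and second-order cone formulations with factor $\rho$ is exactly $\lceil k/\rho\rceil+1$. (Sections III-A and IV)
- The LP of [1] has optimal size up to polylogarithmic factors, even among formulations that lose an arbitrary constant factor. (Section III-B)
- General semidefinite formulations need an exponent that grows linearly with $k/\rho$. (Section III-C)
- Under concave power-law influence, no constant factor is achievable by semidefinite formulations of polynomial size. (Section V)
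- With common coupled constraints and uncertainty, the game is $\Sigma_2^p$-complete even for a unit budget of the bad camp. (Section VI)

The size bounds use no complexity assumption and hold on every sufficiently large network. They are not lower bounds on the running time of arbitrary algorithms. The hard polytopes are specially constructed, and we make no claim about the simpler polytopes used in the simulations of [1].

## II. Model

### A. Opinion Dynamics under Uncertainty

A *network* has nodes $[n]=\{1,\dots,n\}$ and known weights $w_{ij}\ge0$ with $\sum_jw_{ij}<1$. If the good and bad camps invest $x$ and $y$, opinions follow the rule

$$v_i\leftarrow w^0_{ii}v_i^0+\sum_jw_{ij}v_j+w_{ig}x_i-w_{ib}y_i .$$

Let $r=(I-w^T)^{-1}\mathbf 1$, so that $r_i\ge1$. By [1, Section III], the limiting opinions satisfy

$$\sum_i v_i=c+a\cdot x-b\cdot y,\qquad a_i=r_iw_{ig},\quad b_i=r_iw_{ib},\quad c=\sum_ir_iw^0_{ii}v^0_i .$$

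The vector $u=(w^0_{ii},w_{ig},w_{ib})_{i\in[n]}$ lies in a nonempty polytope $U=\{u:Eu\le f\}$ with $m$ inequalities. We require $U$ to be *admissible*: its points are nonnegative and satisfy $w^0_{ii}+w_{ig}+w_{ib}\le1-\sum_jw_{ij}$.

The good camp chooses $x$ from its strategy set $X$. The bad camp then learns $u$ and obtains its best possible gain $G(b)$. Table I lists the three settings, with gains taken from [1, Propositions 2, 3, and 5]. The budgets $k_g,k_b$ are positive, and $T_j(b)$ is the sum of the $j$ largest entries of $b$.

**Table I: The settings**

| Setting | Strategy set $X$ | Gain $G(b)$ |
|---|---|---|
| Bounded, integer $k_b=k\le n$ | $0\le x\le\mathbf 1,\ \sum x_i\le k_g$ | $T_k(b)$ |
| Unbounded | $x\ge0,\ \sum x_i\le k_g$ | $k_bT_1(b)$ |
| Concave (unbounded), $t>1$ | $x\ge0,\ \sum x_i^t\le k_g$ | $k_b^{1/t}\lVert b\rVert_{t/(t-1)}$ |

In the concave setting, influence is the $t$-th root of investment. There $x_i$ denotes this root, following the substitution in [1, Appendix A].

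For $\rho\ge1$ and $x\in\mathbb R^n$, define

$$F_\rho(x)=\min_{u\in U}\big[c+a\cdot x-\rho\,G(b)\big].\tag{1}$$

Thus $F_1(x)$ is the payoff guaranteed by $x$, and $F_\rho(x)$ is its guarantee against a bad camp that is $\rho$ times as influential.

### B. Formulations

A set $Q\subseteq\mathbb R^n\times\mathbb R$ is a **$\rho$-formulation** if

1. every $(x,z)\in Q$ satisfies $z\le F_1(x)$, and
2. $Q$ contains every $(x,z)$ with $x\in X$ and $z\le F_\rho(x)$.

Maximizing $z$ over $(x,z)\in Q$ with $x\in X$ therefore certifies a payoff of at least $\max_XF_\rho$.

We say that $Q$ has *$s\ge1$ blocks of order at most $d$* if it is the projection of a set defined by linear equations and $s$ linear matrix inequalities, each of order at most $d$. Equations and auxiliary variables are not counted. The coefficients may be any real numbers and may depend arbitrarily on the instance.

An LP with $s$ inequalities has $d=1$. A second-order cone program whose cones have total dimension $s$ can be written with $O(s)$ blocks of order at most $2$, by splitting each cone into three-dimensional ones [20]. A general semidefinite program has one block, and its size is the order of that block. The LP of [1, Section VII] is a $1$-formulation for the unbounded setting.

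## III. Decision under Uncertainty with Linear Influence

### A. The Case of Bounded Investment per Node

Let $h=\lceil k/\rho\rceil$, so that $1\le h\le k$.

**Proposition 1.** *In the bounded setting, there is a linear $\rho$-formulation with $\binom nh(m+1)$ inequalities.*

*Proof.* For $b\ge0$ we have $T_k(b)\le\frac khT_h(b)\le\rho T_k(b)$. It therefore suffices to require

$$z\le\min_{u\in U}\Big[c+a\cdot x-\frac kh\sum_{i\in S}b_i\Big]\qquad\text{for all }S\subseteq[n],\ |S|=h .$$

The bracket equals $g_S(x)\cdot u$ for an affine map $g_S$. By LP duality, the condition for $S$ holds exactly when some $\alpha_S\ge0$ satisfies $E^T\alpha_S=-g_S(x)$ and $z\le-f\cdot\alpha_S$. This takes $m+1$ inequalities. ∎

For $m=O(n)$ the size is $O(n^{h+1})$. Our main result is a matching lower bound.

**Proposition 2.** *Fix an integer $k\ge1$ and a real $\rho\ge1$, and let $h=\lceil k/\rho\rceil$. For all sufficiently large $n$, every network on $n$ nodes, and every $k_g>0$, there is an admissible $U$ with $m\le9n$ such that the following holds. In the bounded setting, every $\rho$-formulation with $s$ blocks of order at most $d$ satisfies*

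$$s=\Omega\left(\Big(\frac{n}{d^{8}\log^{2h+5}n}\Big)^{h+1}\right).$$

*The implied constant and the threshold on $n$ depend only on $k$ and $\rho$.*

The proof is given in Section IV. The exponent $h+1$ is thus optimal for linear programs, for second-order cone programs, and for semidefinite programs with blocks of order $n^{o(1)}$.

**Insight 1.** The cost of accuracy is a step function. For $k=100$, factor $100$ is achievable at size $O(n^2)$. Every smaller factor requires size $n^{3-o(1)}$, and size $O(n^3)$ already achieves factor $50$. Every factor below $50$ requires $n^{4-o(1)}$, and an exact formulation requires $n^{101-o(1)}$.

**Remark 1** (Programs that return only the optimal value)**.** In the LP of [1], the biases $v^0$ occur only on the right-hand side. Consider any LP in which they occur only there, affinely, and whose optimal value lies between $\max_XF_\rho$ and $\max_XF_1$ for all $v^0\in[0,1]^n$. The lower bound applies to such programs too. Take the polytope of Proposition 2 for $k_g=n$, in which every $w^0_{ii}$ is zero, and exchange the coordinates $w_{ig}$ and $w_{ii}^0$. Then $v^0$ plays the role of $x$ in (1). Adding the $2n+1$ inequalities $0\le v^0\le\mathbf 1$ and $z\le\text{objective}$ gives a $\rho$-formulation for the original polytope.

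### B. The Case of Unbounded Investment per Node

**Proposition 3.** *Fix $\rho\ge1$. In the unbounded setting, every sufficiently large network has an admissible $U$ with $m\le9n$ for which all linear and second-order cone $\rho$-formulations have size $\Omega(n^2/\log^{14}n)$.*

*Proof.* Take the polytope of Proposition 2 for $k=h=1$, and divide each $w_{ib}$ by $k_b$. This preserves (1) when the gain $T_1$ is replaced by $k_bT_1$. Scaling all of $U$ by a small positive number restores admissibility and only rescales $z$. The strategy set is now larger, which only strengthens condition 2. ∎

On these instances the LP of [1] is exact and has size $O(n^2)$.

### C. General Semidefinite Programs

**Proposition 4.** *There is an absolute constant $\kappa>0$ with the following property. Fix $k$ and $\rho$, and let $h=\lceil k/\rho\rceil$. In the bounded setting, every sufficiently large network has an admissible $U$ with $m\le9n$ for which all semidefinite $\rho$-formulations have size at least $n^{\kappa h-1}$.*

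Appendix B contains the proof.

## IV. A Hard Uncertainty Set

We build a polytope with about $n^{h+1}$ special scenarios, in each of which the bad camp gains $k$. Certain investments of the good camp will earn enough, in every scenario, to offset any gain of the bad camp noticeably above $h-1$. We then show that certifying these investments requires almost one block per special scenario.

### A. The Construction

Fix integers $k\ge h\ge1$ and $L\ge2$, and put $\nu=(h+1)L$. Let $p>k$ be a prime and $\ell\ge1$ an integer. Let $\Sigma$ be the set of polynomials over $\mathbb F_p$ of degree less than $\ell$, and put

$$q=|\Sigma|=p^\ell,\qquad\eta=\ell/p .$$

Two distinct members of $\Sigma$ agree at a uniformly random $\theta\in\mathbb F_p$ with probability at most $\eta$.

A *word* $\sigma\in\Sigma^\nu$ consists of groups $\sigma^{(0)},\dots,\sigma^{(h)}\in\Sigma^L$. Its first $hL$ positions are *coded*, and its last $L$ positions are *free*. We define two kinds of *views*, each with values in $\Sigma^L$:

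- for $\beta\in[k]$, the code view $V_\beta(\sigma)=\sum_{j=0}^{h-1}\beta^j\sigma^{(j)}$;
- for $I\subseteq[\nu]$ with $|I|=L$, the local view $V_I(\sigma)=\sigma_I$.

Vandermonde matrices are invertible, so any values prescribed for $h$ distinct code views determine a unique coded part.

The *fingerprint* $[\sigma]_\theta\in\mathbb F_p^{hL}\times\Sigma^L$ is obtained by evaluating the coded entries at $\theta$ and keeping the free entries unchanged. For a value $\tau$ of a local view, define $[\tau]_\theta$ by the same rule. For a value of a code view, evaluate all its entries. The formulas defining the views also make sense on fingerprints, and linearity gives

$$[V(\sigma)]_\theta=V([\sigma]_\theta).\tag{2}$$

A point of the polytope $P$ consists of a probability vector $\pi_V$ on $\Sigma^L$ for each view $V$, and a probability vector $\mu_\theta$ on $\mathbb F_p^{hL}\times\Sigma^L$ for each $\theta\in\mathbb F_p$. These are subject to the linear equations

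$$\Pr_{\tau\sim\pi_V}\big([\tau]_\theta=\alpha\big)=\Pr_{\omega\sim\mu_\theta}\big(V(\omega)=\alpha\big)\qquad\text{for all }V,\theta,\alpha.\tag{3}$$

We abbreviate $\pi_{V_\beta}$ and $\pi_{V_I}$ to $\pi_\beta$ and $\pi_I$. The number of coordinates of $P$ is

$$\Big(k+\binom\nu L+p^{hL+1}\Big)q^L.\tag{4}$$

The bad camp's scores will be $b=(\pi_1,\dots,\pi_k)$. By (2), each word $\sigma$ gives a *pure point* of $P$, consisting of point masses at the values $V(\sigma)$ and $[\sigma]_\theta$. At a pure point, $b$ has $k$ entries equal to one and all others zero.

A *penalty* $\psi$ is a family of functions $\psi_I:\Sigma^L\to\{0,1,2,\dots\}$, one for each local view, such that

$$\psi(\sigma):=\sum_I\psi_I(\sigma_I)\ge1\qquad\text{for every word }\sigma .$$

Write $\langle\psi,\pi\rangle=\sum_I\sum_\tau\psi_I(\tau)\pi_I(\tau)$.

**Claim 1.** *Let $R\ge1$ be an integer and $C=kR^h\binom\nu L$. For every penalty $\psi$ and every point of $P$,*

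$$T_R(b)\le h-1+C\big(\langle\psi,\pi\rangle+\eta\big).$$

*Proof.* Draw $\theta$ uniformly, and then draw $\omega\sim\mu_\theta$. Write $\omega=(\omega',\omega'')$ for its coded and free parts. We first show that every fixed $\lambda\in\Sigma^{hL}$ satisfies

$$\Pr\big(\omega'=\lambda(\theta)\big)\le\langle\psi,\pi\rangle+\binom\nu L\eta.\tag{5}$$

Let $W_I$ be the set of values $\tau$ that have $\psi_I(\tau)\ge1$ and agree with $\lambda$ on the coded positions of $I$. If $\omega'=\lambda(\theta)$, then $\omega$ is the fingerprint of the word $(\lambda,\omega'')$. This word has positive penalty, so $V_I(\omega)\in[W_I]_\theta$ for some $I$.

By (3), for a fixed $I$ this last event has the same probability as the event $[\tau]_\theta\in[W_I]_\theta$, where $\tau\sim\pi_I$ is independent of $\theta$. There are two cases.

*Case 1: $\tau$ agrees with $\lambda$ on the coded positions of $I$.* Fingerprints preserve free entries, so the event implies $\tau\in W_I$. This case contributes at most $\sum_\tau\psi_I(\tau)\pi_I(\tau)$.

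*Case 2: $\tau$ differs from $\lambda$ at a coded position.* The event then requires two distinct polynomials to agree at $\theta$. This case contributes at most $\eta$.

Summing over $I$ proves (5).

Now let $S$ be a set of at most $R$ coordinates $(\beta,\tau)$ of $b$. Call $(\beta,\tau)$ *matched* if $V_\beta(\omega)=[\tau]_\theta$. Let $Z$ be the number of indices $\beta$ for which $S$ contains a matched pair. By (3),

$$\sum_{(\beta,\tau)\in S}\pi_\beta(\tau)\le\mathbb EZ\le h-1+k\Pr(Z\ge h).$$

There are at most $R^h$ ways to select $h$ pairs from $S$ with distinct indices $\beta$. Each selection determines a coded part $\lambda$, which does not depend on $\theta$. If all its pairs are matched, then $\omega'$ and $\lambda(\theta)$ solve the same invertible linear system, so they are equal. A union bound and (5) complete the proof. ∎

**Insight 2.** A score vector on which the bad camp gains noticeably more than $h-1$ points to a short list of coded parts, and the fingerprints suffice to check each of them. The coded part accounts for the exponent $h$. The free part is short enough to be stored in full in $\mu_\theta$, and it supplies the remaining factor of $n$.

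### B. From Formulations to Factorizations

Fix $k,h,L,R,C$ as above, and fix $\rho\ge1$. Let the gain $G$ be $T_k$ or $\|\cdot\|_{t/(t-1)}$. Suppose that constants $\gamma_0\ge0$ and $\gamma_1\le k$ satisfy $\gamma_1>\rho\gamma_0$ and that, for all $p,\ell$ and all penalties $\psi$,

$$G(b)=\gamma_1\ \text{ at pure points},\qquad G(b)\le\gamma_0+C\big(\langle\psi,\pi\rangle+\eta\big)\ \text{ on }P.\tag{6}$$

Put $\varepsilon=(\gamma_1/\rho-\gamma_0)/(2C)$, which lies in $(0,\frac12]$.

Given a large $n$, use Bertrand's postulate to choose a prime $p\ge\varepsilon^{-1}\log_2n$ with $p=O(\log n)$. Let $\ell$ be the largest integer for which (4) is at most $n$. Then $p>k$ and $1\le\ell\le\log_2n$. Using also the maximality of $\ell$, we get

$$\eta\le\varepsilon,\qquad q\le n,\qquad q^L=\Omega\big(n/\log^{\nu+1}n\big).\tag{7}$$

**Claim 2.** *With these parameters, let $\Psi$ be a finite nonempty family of penalties. Every network on $n$ nodes has an admissible $U$ with $m\le9n$ such that any $\rho$-formulation with $s$ blocks of order at most $d$ yields*

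$$\psi(\sigma)-\varepsilon=\sum_{e=0}^s\langle A_e(\sigma),B_e(\psi)\rangle\qquad(\sigma\in\Sigma^\nu,\ \psi\in\Psi).\tag{8}$$

*Here all matrices are positive semidefinite of order at most $d$, and those with $e=0$ have order one.*

*Proof.* Assign a separate node to each coordinate of $P$. For a coordinate of a code view, let $b_i$ equal that coordinate. For every other coordinate, let $a_i$ equal $\Gamma$ times that coordinate, where $\Gamma>0$ is chosen below. Set all remaining scores and all $w^0_{ii}$ to zero.

The weights $w_{ig}=a_i/r_i$ and $w_{ib}=b_i/r_i$ range over a polytope $U$ defined by equations and nonnegativity. At most $3n$ equations are independent, so $9n$ inequalities describe $U$. Multiplying $U$ by a small positive number makes it admissible and only rescales $z$. We omit this factor from the notation.

For $\psi\in\Psi$, let $x^\psi$ equal $\rho C\psi_I(\tau)/\Gamma$ at the node of $\pi_I(\tau)$, and zero elsewhere. Choose $\Gamma$ so large that every $x^\psi$ lies in $X$. Then $a\cdot x^\psi=\rho C\langle\psi,\pi\rangle$, so (6) and (7) give

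$$F_\rho(x^\psi)\ge z_0:=-\rho(\gamma_0+C\varepsilon).$$

Hence $(x^\psi,z_0)\in Q$.

Let $a^\sigma$ be the good camp's score vector at the pure point of $\sigma$. By condition 1, the affine function $a^\sigma\cdot x-\gamma_1-z$ is nonnegative on $Q$. Its value at $(x^\psi,z_0)$ is

$$\rho C\psi(\sigma)-\gamma_1+\rho\gamma_0+\rho C\varepsilon=\rho C\big(\psi(\sigma)-\varepsilon\big).$$

It remains to apply the usual factorization argument [9]–[11]. Let the blocks be $\Lambda_e(\xi)\succeq0$. Choose a feasible lift $\xi_\psi$ of each $(x^\psi,z_0)$, and let $\bar\xi$ be the average of these lifts. Work in their affine hull, where all the equations of the formulation hold.

The kernel of $\Lambda_e(\bar\xi)$ lies in the kernel of every $\Lambda_e(\xi_\psi)$, and hence in that of $\Lambda_e(\xi)$ throughout the hull. After restricting each block to the orthogonal complement of this kernel, $\bar\xi$ is strictly feasible. Semidefinite duality now gives $A_e(\sigma)\succeq0$ and a scalar $A_0(\sigma)\ge0$ such that, on the hull,

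$$\frac{a^\sigma\cdot x-\gamma_1-z}{\rho C}=A_0(\sigma)+\sum_{e=1}^s\langle A_e(\sigma),\Lambda_e(\xi)\rangle .$$

Evaluating at $\xi_\psi$ proves (8). ∎

### C. The Pigeonhole Penalties

Take $L=2$. For a coloring $\chi:[\nu]\times\Sigma\to[\nu-1]$, define

$$\psi^\chi(\sigma)=\#\{i<j:\ \chi(i,\sigma_i)=\chi(j,\sigma_j)\}.$$

Each term depends on two positions, and the total is at least one by the pigeonhole principle. So $\psi^\chi$ is a penalty.

**Claim 3.** *Fix $\nu\ge3$ and $\varepsilon\in(0,1)$, and let $|\Sigma|=q\ge2$. Suppose that $\psi^\chi(\sigma)-\varepsilon=\sum_{e=1}^s\langle A_e(\sigma),B_e(\chi)\rangle$ for all words $\sigma$ and colorings $\chi$, with positive semidefinite matrices of order at most $d$. Then*

$$s=\Omega\Big(\big(q/(d^4\log q)\big)^\nu\Big).$$

Appendix A contains the proof.

*Proof of Proposition 2.* Take $L=2$, $R=k$, and $G=T_k$. By Claim 1, condition (6) holds with $\gamma_0=h-1$ and $\gamma_1=k$. Since $h=\lceil k/\rho\rceil$, we have $\gamma_1>\rho\gamma_0$. Apply Claim 2 to the penalties $\psi^\chi$, and then Claim 3 with $\nu=2h+2$. This gives

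$$s+1=\Omega\left(\Big(\frac{q^2}{d^8\log^2q}\Big)^{h+1}\right).$$

By (7), $q\le n$ and $q^2=\Omega(n/\log^{2h+3}n)$, which yields the stated bound. ∎

## V. Effect of Concave Influence Function

With known weights, concave influence leads to closed-form strategies [1]. Under uncertainty, it rules out formulations of polynomial size.

**Proposition 5.** *Fix $t>1$, $\rho\ge1$, and $D>0$. In the concave setting of Table I, every sufficiently large network has an admissible $U$ with $m\le9n$ for which all semidefinite $\rho$-formulations have size at least $n^D$.*

*Proof.* Put $t'=t/(t-1)$. Rescaling $b$ as in Proposition 3, we may take $G(b)=\|b\|_{t'}$. Here $h$ and $k$ are only parameters of the construction. Choose $h$ with $\kappa h-1\ge D$, and then an integer $k\ge h$ with $k^{1/t'}>\rho h$. Take $L=3$ and $R=\lceil k^t\rceil$.

On $P$, the entries of $b$ sum to $k$. Those outside the largest $R$ are each at most $k/R$, so their $t'$-norm is at most

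$$\big(k(k/R)^{t'-1}\big)^{1/t'}=kR^{-1/t}\le1 .$$

Hence $\|b\|_{t'}\le T_R(b)+1$. By Claim 1, condition (6) holds with $\gamma_0=h$ and $\gamma_1=k^{1/t'}$. Appendix B derives the bound $n^{\kappa h-1}$ from (6) alone, which completes the proof. ∎

**Remark 2.** The obstruction is not the curvature of the budget constraint, which $Q$ need not enforce. The minimum in (1) is attained at a vertex of $U$, so an exact linear formulation of finite size always exists.

## VI. Common Coupled Constraints under Uncertainty

We return to linear influence and impose $x_i+y_i\le1$, so that the good camp can block nodes by playing first. Its payoff in scenario $u$ is

$$\Pi(x,u)=c+a\cdot x-\max\Big\{b\cdot y:\ 0\le y\le\mathbf 1-x,\ \sum_iy_i\le k_b\Big\}.$$

With known weights, this game is solvable in polynomial time [1, Section VI]. So is the game with uncertainty and unbounded investment [1, Section VII]. The combination lies at the second level of the polynomial hierarchy.

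**Proposition 6.** *Given a network, biases, budgets, and an admissible $U$, all with rational data, it is $\Sigma_2^p$-complete to decide whether some $x\in[0,1]^n$ with $\sum x_i\le k_g$ has $\Pi(x,u)\ge0$ for all $u\in U$. Hardness holds even when $k_b=1$ and the network has no edges.*

Appendix C contains the proof.

**Insight 3.** Without coupling, a bad camp with unit budget invests in a single node, which can be guessed. With coupling, the good camp may leave only a small capacity at each node. Even a unit budget is then spread over many nodes.

## VII. Conclusion

For a fixed budget and a fixed factor, guessing $\lceil k/\rho\rceil$ of the bad camp's nodes and dualizing once per guess attains the optimal worst-case size exponent among linear and second-order cone formulations. In particular, for polytopes with $O(n)$ inequalities, the size of the LP of [1] can be improved by at most a polylogarithmic factor. Concave influence rules out semidefinite formulations of polynomial size with a constant factor, and common coupled constraints make the robust game $\Sigma_2^p$-complete.

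### Future Work

For semidefinite programs with large blocks, the exponent lies between $\kappa h-1$ and $h+1$, and we have not determined it. It also remains to remove the logarithmic factors and to treat budgets that grow with $n$. Another direction is to identify natural classes of uncertainty polytopes that admit smaller formulations.

## Appendix A: Proof of Claim 3

Let $\sigma$ and $\chi$ be independent and uniform. Write $M(\sigma,\chi)=\psi^\chi(\sigma)-\varepsilon$, so that $0\le M\le\nu^2$. Call the elements of $[\nu]\times\Sigma$ *cells*. Let $S_\sigma=\{(i,\sigma_i):i\in[\nu]\}$, and let $\chi_\sigma\in[\nu-1]^\nu$ list the colors of these cells. For a scalar or matrix function $g$ of $\chi$, let $g^J$ be its conditional expectation given the colors on the set of cells $J$. Implied constants depend only on $\nu$ and $\varepsilon$.

**Step 1: A signed density.** For $I\subsetneq[\nu]$, consider the uniform distribution on those vectors in $[\nu-1]^\nu$ whose entries in $I$ are distinct. Let $D_I$ be its density with respect to the uniform measure. Averaging $D_I$ over coordinate $i$ gives $D_{I\setminus\{i\}}$. Define

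$$D=\sum_{I\subsetneq[\nu]}(-1)^{\nu-1-|I|}D_I,\qquad\Delta=\max|D| .$$

When $D$ is averaged over coordinate $i$, the terms for $I$ and $I\cup\{i\}$ cancel in pairs, leaving $D_{[\nu]\setminus\{i\}}$. Consequently,

$$\mathbb E[Dg]\ge0\quad\text{for every }g\ge0\text{ that ignores some coordinate.}\tag{9}$$

Since $\nu\ge3$, it also follows that $D$ has mean one and gives weight zero to the event that two specified coordinates are equal. Thus

$$\mathbb E\big[D(\chi_\sigma)M(\sigma,\chi)\big]=-\varepsilon.\tag{10}$$

**Step 2: Few cells matter.** Consider at most $d^2$ functions $g$ of $\chi$, each with $0\le g\le K$ and $\mathbb Eg=1$, and let $\delta>0$. We show that some set $J$ of at most $2\nu d^2\delta^{-2}\ln K$ cells satisfies

$$\mathbb E\,|g^S-g^{S\cap J}|\le\delta\quad\text{for all these }g\text{ and all }|S|\le\nu.\tag{11}$$

The potential $\sum_g\mathbb E[g^J\ln g^J]$ lies in $[0,d^2\ln K]$. When $J$ grows to $J\cup S$, the term for $g$ increases by the relative entropy of the density $g^{J\cup S}$ with respect to $g^J$. By Pinsker's inequality, this is at least $\frac12(\mathbb E|g^{J\cup S}-g^J|)^2$.

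Start with $J=\emptyset$. Add a set $S$ of at most $\nu$ cells whenever $\mathbb E|g^{J\cup S}-g^J|>\delta$ for some $g$. The process stops after at most $2d^2\delta^{-2}\ln K$ additions. For the final $J$, condition $g^{J\cup S}-g^J$ on the colors in $S$. Since colors are independent, the result is $g^S-g^{S\cap J}$. Conditioning does not increase the $L^1$ norm, so (11) holds.

**Step 3: Normalizing the factors.** Every $B_e(\chi)$ has its range inside that of $\mathbb EB_e$. Restrict both factors to this range and change basis so that $\mathbb EB_e$ is the identity, transforming $A_e$ to preserve the inner products. After a further rotation, $\mathbb EA_e$ is diagonal, with entries $\lambda_{e,i}$. Averaging the factorization over $\chi$ and over $\sigma$ gives, respectively,

$$\sum_e\operatorname{tr}A_e(\sigma)\le\nu^2,\qquad\lambda_{e,i}\,B_e(\chi)_{ii}\le\nu^2.\tag{12}$$

Set

$$\vartheta=\frac{\varepsilon}{3\Delta\nu sd^2},\qquad\delta=\frac{\varepsilon}{6\Delta\nu^2d}.$$

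Call an index $i$ of block $e$ *heavy* if $\lambda_{e,i}\ge\vartheta^2$. Obtain $A'_e(\sigma)\succeq0$ from $A_e(\sigma)$ by setting all other rows and columns to zero, and put $M'=\sum_e\langle A'_e,B_e\rangle$.

If $i$ or $j$ is not heavy, the Cauchy–Schwarz inequality gives $\mathbb E|(A_e)_{ij}|\le\sqrt{\lambda_{e,i}\lambda_{e,j}}\le\nu\vartheta$. Also, $\mathbb E|(B_e)_{ij}|\le1$ for all $i,j$. By independence, $\mathbb E|M-M'|\le sd^2\nu\vartheta$. Hence (10) gives

$$\mathbb E\big[D(\chi_\sigma)M'(\sigma,\chi)\big]\le-2\varepsilon/3.\tag{13}$$

**Step 4: Each block serves few words.** In block $e$, consider the functions $v^TB_ev$, where $v$ is either the unit coordinate vector of a heavy index or the normalized sum of two distinct such vectors. These functions are nonnegative and have mean one. By (12), they are at most $K=2\nu^2/\vartheta^2$. Step 2 gives a set $J_e$ with

$$|J_e|=O\big(d^4\log(2sd)\big).$$

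For heavy $i$ and $j$, the entry $(B_e)_{ij}$ is a linear combination of these functions whose coefficients have absolute sum at most two. Therefore

$$\mathbb E\,\big|(B_e^S-B_e^{S\cap J_e})_{ij}\big|\le2\delta\qquad\text{whenever }|S|\le\nu .$$

Call $\sigma$ *exceptional* if $S_\sigma\subseteq J_e$ for some $e$. Fix a word $\sigma$ that is not exceptional, and let $S=S_\sigma$. The function $\langle A'_e(\sigma),B_e^{S\cap J_e}\rangle$ is nonnegative and depends on fewer than $\nu$ entries of $\chi_\sigma$, so (9) applies to it. Using $\sum_{i,j}|(A'_e)_{ij}|\le d\operatorname{tr}A_e$ and (12), we obtain

$$\mathbb E_\chi\big[D(\chi_\sigma)M'\big]=\sum_e\mathbb E_\chi\big[D(\chi_\sigma)\langle A'_e(\sigma),B_e^S\rangle\big]\ge-2\Delta\delta d\nu^2=-\varepsilon/3 .$$

For any word, exceptional or not, $M'\ge0$ and $\mathbb E_\chi M'\le\nu^2$, so the same expectation is at least $-\Delta\nu^2$. By (13), the fraction of exceptional words is therefore at least $\varepsilon/(3\Delta\nu^2)$.

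There are at most $\sum_e|J_e|^\nu$ exceptional words. Hence

$$s\,\big(d^4\log(2sd)\big)^\nu=\Omega(q^\nu).$$

If $s\le q^\nu$ and $d\le q$, then $\log(2sd)=O(\log q)$ and the claim follows. Otherwise the claim is immediate. ∎

## Appendix B: Proof of Proposition 4

For $\varphi:\{0,1\}^\nu\to\mathbb R_{\ge0}$, let $\deg_{\rm sos}\varphi$ be the least $j$ such that $\varphi$ equals, on the cube, a sum of squares of polynomials of degree at most $j/2$. We use two published results.

1. *Lee, Raghavendra, and Steurer [13, Theorem 1.8].* Fix $\varphi$, and let $q\ge2\nu$. Consider the matrix with entries $\varphi(\chi_{i_1},\dots,\chi_{i_\nu})$, whose rows are indexed by $i_1<\dots<i_\nu$ in $[q]$ and whose columns are indexed by $\chi\in\{0,1\}^q$. Every positive semidefinite factorization of this matrix has order $\Omega\big((q/\log q)^{(\deg_{\rm sos}\varphi-2)/4}\big)$, with a constant depending on $\varphi$.

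2. *Grigoriev [21] and Schoenebeck [22].* There are constants $\kappa_0>0$ and $\nu_0\ge1$ such that, for every $\nu\ge\nu_0$, some unsatisfiable system of parity equations in $\nu$ Boolean variables, with three variables per equation, has the following property. If $N(\cdot)$ counts the violated equations, then $\deg_{\rm sos}(N-\varepsilon)\ge\kappa_0\nu$ for every $\varepsilon\in(0,1)$.

Let $\kappa=\min\{\kappa_0/4,\,1/\nu_0\}$, $L=3$, and $\nu=3(h+1)$. If $\nu<\nu_0$, then $\kappa h\le1$ and the bound is trivial. So assume $\nu\ge\nu_0$. In the bounded setting, condition (6) holds by Claim 1 with $R=k$, $\gamma_0=h-1$, and $\gamma_1=k$. The rest of the proof uses the setting only through (6).

Identify $\Sigma$ with $[q]$. For $\chi\in\{0,1\}^q$, put

$$\psi^\chi(\sigma)=N(\chi_{\sigma_1},\dots,\chi_{\sigma_\nu}).$$

Each equation involves three positions and the system is unsatisfiable, so $\psi^\chi$ is a penalty. By Claim 2, a semidefinite formulation of size $d$ gives a factorization of $\psi^\chi(\sigma)-\varepsilon$ of order at most $d+1$. The rows with $\sigma_1<\dots<\sigma_\nu$ form the matrix in the first result, for $\varphi=N-\varepsilon$. By (7), $q\ge n^{1/3-o(1)}$, and therefore

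$$d+1\ge n^{(\kappa_0\nu-2)/12-o(1)}=n^{\kappa_0(h+1)/4-1/6-o(1)} .$$

Thus $d\ge n^{\kappa h-1}$ for all sufficiently large $n$. ∎

## Appendix C: Proof of Proposition 6

**Membership.** The function $\Pi(x,\cdot)$ is concave, so it suffices to check the vertices of $U$, which have polynomial encoding length. By LP duality, as in [1, Claim 1],

$$\Pi(x,u)=\max_{\alpha\in\{0,b_1,\dots,b_n\}}\Big[c+a\cdot x-\alpha k_b-\sum_i(1-x_i)\max\{b_i-\alpha,0\}\Big].$$

Given a successful $x$, fix a maximizing $\alpha$ for each vertex of $U$. Requiring the corresponding brackets to be nonnegative, together with the constraints on $x$, defines a nonempty polytope of successful strategies. Each of its inequalities has polynomial encoding length, so its vertices do too. We can thus quantify existentially over a short $x$ and universally over a short $u\in U$, and evaluate $\Pi$ in polynomial time.

**Hardness.** Let $\Phi$ be a formula in conjunctive normal form with $n_1\ge1$ existential and $n_2\ge1$ universal variables, and with no repeated literal in a clause. It is $\Sigma_2^p$-complete to decide whether some assignment of the existential variables makes $\Phi$ false for all assignments of the universal variables [23].

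Create a node for each literal and a helper node $o$. Set

$$k_b=1,\qquad k_g=n_1+2(n_2-1)+\tfrac12 .$$

We first describe three types of scenarios by their scores $(c,a,b)$. Unspecified scores are zero.

*Type 1.* These have $b=0$. There is one scenario with payoff $x_i+x_{\bar i}-1$ for each existential variable $i$, one with payoff $x_l-(1-1/n_2)$ for each universal literal $l$, and one with payoff $x_o-\frac12$. The required investments sum to $k_g$. So these payoffs are all nonnegative exactly when they are all zero, and we assume this from now on.

*Type 2.* For each existential variable $i$, take $c=a_{\bar i}=\frac12$ and $b_i=b_o=1$. The payoff is

$$1-\frac{x_i}2-\min\Big\{1,\frac32-x_i\Big\}=-\frac12\min\{x_i,1-x_i\}.$$

These payoffs are all nonnegative exactly when $x$ encodes a Boolean assignment of the existential variables. Assume this as well.

*Type 3.* Let $\zeta$ range over the nonnegative vectors indexed by literals for which $\zeta_l+\zeta_{\bar l}=1$ and every clause has total weight at least one. Set $c=n_2-\frac12$, $a_l=\zeta_{\bar l}$ for existential literals, and $b_l=n_2\zeta_l$ for universal literals.

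Each universal literal has remaining capacity $1/n_2$. So the bad camp gains the sum of the $n_2$ largest weights of universal literals, which is $\sum_j\max\{\zeta_j,\zeta_{\bar j}\}$ over the universal variables $j$. The payoff is therefore

$$\sum_{\text{false existential }l}\zeta_l+\sum_{\text{universal }j}\min\{\zeta_j,\zeta_{\bar j}\}-\frac12 .$$

The two sums together equal the least total weight of false literals over all assignments of the universal variables. If every such assignment falsifies a clause, the payoff is at least $\frac12$ for every $\zeta$. If some assignment satisfies $\Phi$, the indicator vector of the true literals is a valid $\zeta$ with payoff $-\frac12$.

Hence the good camp can secure a nonnegative payoff in all three types exactly when the quantified statement is true. By concavity in $u$, the same holds for the convex hull of the scenarios.

It remains to describe this hull by inequalities in the node weights. Introduce nonnegative mixing coefficients that sum to one: one for each scenario of Types 1 and 2, and a coefficient $\lambda_0$ for Type 3. Replace the right-hand sides $1$ in the constraints on $\zeta$ by $\lambda_0$. The scores of the mixture are then linear in the mixing coefficients and $\zeta$.

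Store each of these auxiliary variables as the weight $w^0_{ii}$ of a new node with zero bias. Since $c\ge-1$ throughout, realize $c$ with two more nodes that have biases $+1$ and $-1$ and weights $w^0_{ii}$ equal to $1+c$ and $1$, respectively. All new nodes have $a_i=b_i=0$. The network has no edges, so $r_i=1$ and scores equal weights.

Finally, divide all weights by $2n_2+4$. This makes $U$ admissible and preserves the sign of every payoff. The resulting description has polynomial size. ∎
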